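# The Price of Drift in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two laws describe continual linear regression with i.i.d. tasks. Forgetting decays as $1/T$ when the tasks are compatible, and the long-run loss is twice the joint-training optimum when tasks of equal curvature conflict. We determine what replaces these laws when the task distribution changes over time or reacts to the learner. Suppose that the expected curvature of the next task stays within a factor $\kappa$ of a fixed matrix. The worst-case loss after $T$ tasks is then $T^{-\alpha+o(1)}$ times the squared initial distance, plus $T^{1-\alpha+o(1)}$ times the intrinsic loss. The exponent $\alpha$ is determined by a scalar Riccati equation. It lies strictly between $0$ and $1$ for every $\kappa$ and every strength of isotropic elastic weight consolidation (EWC). For exact fitting with $\kappa=1$ it is about $0.752$, and under strong regularization it tends to $4\sqrt\kappa/(1+\sqrt\kappa)^2$. Both i.i.d. laws fail by a power of $T$ even under arbitrarily small changes in task frequencies. The same closed form is the exact worst-case exponent of gradient descent on convex quadratics with a bounded time-varying preconditioner.

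## 1 Introduction

A continual learner receives tasks one after another and carries a single model from each task to the next. The tasks rarely come from an unchanging source. User populations shift, and curricula select new problems according to what the model already does well. A theory of long-term performance should therefore allow the task distribution to move.

The sharpest available results assume that it does not. In overparameterized linear regression, fitting a task is an orthogonal projection (Evron et al., 2022). For compatible i.i.d. tasks, the loss after $T$ projections is $O(1/T)$ regardless of dimension and conditioning (Dereziński and Dong, 2026b).

For conflicting i.i.d. tasks, Xu and Ma (2026) compare the stationary loss with the joint-training optimum $R^\star$ and call the difference the *sequential price*. They show that it equals $R^\star$ when the tasks have a common nonzero curvature, and that EWC of strength $\lambda$ reduces it to $O(1/\lambda)$. They leave open streams that change over time or depend on the learning history.

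Some restriction on such streams is needed, because unrestricted orderings can cause forgetting that never decays (Evron et al., 2022). We require only that, given the past, the expected curvature of the next task lies between a fixed matrix and $\kappa$ times that matrix. We call $\kappa$ the *drift*. We then ask whether forgetting still vanishes at a dimension-free rate, and whether the price remains comparable to $R^\star$.

One exponent answers both questions. For each drift and regularization strength we identify $\alpha\in(0,1)$ such that the worst-case loss is
$$
T^{-\alpha+o(1)}\,\|W_0-w_\star\|^2+T^{1-\alpha+o(1)}\,R^\star .
$$
Since $\alpha>0$, every finite drift permits a polynomial rate on compatible tasks. Since $\alpha<1$, that rate is slower than $1/T$, and no constant multiple of $R^\star$ bounds the price.

To our knowledge, no dimension-free last-iterate bound was known for $\kappa>1$. For independent tasks with $\kappa=1$, Dereziński and Dong (2026a) proved the rate $T^{-0.751}$ and found that their method cannot pass the exponent $0.753$. Their later $1/T$ bound for i.i.d. sampling suggests that this barrier belongs only to the method. We show that actual task streams attain it.

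The paper makes three contributions.

- We prove matching upper and lower bounds on the exponent, for every drift and every EWC strength, with compatible or conflicting tasks.
- We show that changing the frequencies of a fixed family of tasks by factors $1\pm\varepsilon$ costs at most $T^{O(\varepsilon)}$, and can cost $T^{\varepsilon^2/16}$ in dimension $O(\log T)$.
- We compute the exponent in closed form under strong regularization and show that it also governs gradient descent in a drifting metric.

## 2 Setup

### 2.1 Tasks and updates

Task $t$ consists of an orthogonal projector $Q_t$ on $\mathbb R^d$ and a target $Z_t$. Its loss is
$$
\ell_t(w)=\|Q_t(w-Z_t)\|^2 .
$$
Here $Q_t$ projects onto the row space of the task's design matrix, and $Z_t$ is an exact fit. This is the common-curvature setting in which the i.i.d. twofold law is exact. If the nonzero curvatures instead lie in a fixed interval of positive numbers, exact fitting is unchanged and losses change only by constant factors.

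From a fixed $W_0$, the learner minimizes $\ell_t(w)+\lambda\|w-W_{t-1}\|^2$ at step $t$. This is EWC (Kirkpatrick et al., 2017) with an isotropic penalty, and it gives
$$
W_t=W_{t-1}-\eta\,Q_t(W_{t-1}-Z_t),\qquad \eta=\frac1{1+\lambda}\in(0,1].
$$
The value $\eta=1$ is sequential exact fitting.

### 2.2 Streams with drift

Let $\mathbb E_{t-1}$ denote expectation given the history before task $t$. A stream has *drift at most* $\kappa\ge1$ if some fixed matrix $\overline C\succeq0$ satisfies
$$
\overline C\ \preceq\ \mathbb E_{t-1}[Q_t]\ \preceq\ \kappa\,\overline C\qquad\text{for all }t. \tag{1}
$$
The law of $(Q_t,Z_t)$ may otherwise depend arbitrarily on time and on the history. The kernel of $\overline C$ is invisible to almost every task, so we take $\overline C\succ0$.

An i.i.d. stream has drift $1$. So does any stream whose distribution changes while its mean curvature stays fixed. A curriculum that reweights a fixed task distribution by factors in $[a,b]$ has drift at most $b/a$.

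### 2.3 Forgetting, population loss, and intrinsic loss

Population loss is evaluated on the next task, and forgetting on the tasks already seen:
$$
G_T=\mathbb E\,\ell_{T+1}(W_T),\qquad F_T=\frac1T\sum_{t=1}^T\mathbb E\,\ell_t(W_T).
$$
Fix any comparator $w_\star$ and put
$$
x_t=W_t-w_\star,\qquad R^\star=\max_{t\le T+1}\mathbb E\,\ell_t(w_\star).
$$
For i.i.d. tasks and the best $w_\star$, this is the intrinsic loss of Xu and Ma. In general it bounds the expected average loss of joint training from above. Tasks are *compatible* when $R^\star=0$. We write $\|x\|_A^2=x^\top Ax$.

## 3 The Exponent of Forgetting and the Sequential Price

For $\mu>0$, define
$$
P_\mu(v)=\max_{a\in\mathbb R}\big\{(\eta-2v)a+\mu(a-1)(\kappa-a)\big\}=\frac{(v-v_-)(v-v_+)}{\mu}, \tag{2}
$$
where $v_\pm=\tfrac12\big(\eta+\mu(\sqrt\kappa\pm1)^2\big)$. For $\beta\in(0,1)$, let $v$ solve
$$
v'(z)=\frac{\beta\,v(z)}{z}+P_\mu(v(z)),\qquad v(z)=O(z)\ \text{ as }z\downarrow0. \tag{3}
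$$
Call $\beta$ *admissible* if, for some $\mu>0$, this solution turns downward before reaching $1$. That is, some $z$ has $v'(z)<0$ and $v<1$ on $[0,z]$. Set
$$
\alpha(\kappa,\eta)=\sup\{\beta\in(0,1):\ \beta\text{ is admissible}\}.
$$
Section 5 gives explicit estimates.

**Theorem 3.1 (Exact Exponent under Drift).** *Let $\kappa\ge1$, $\eta\in(0,1]$, and $\alpha=\alpha(\kappa,\eta)$. Then $0<\alpha<1$. The positive constants $c,C$ below depend only on $\kappa,\eta,\beta$.*

*(a) Let $0<\beta<\alpha$. Every stream with drift at most $\kappa$, in any dimension, satisfies*
$$
G_T\le C\big(T^{-\beta}\|x_0\|^2+T^{1-\beta}R^\star\big).
$$

*(b) Let $\alpha<\beta<1$. For all large $T$ there are two streams with drift at most $\kappa$, in dimension $O(T^2)$, such that*

- *the first has $R^\star=0$, $x_0\neq0$, and $G_T\ge c\,T^{-\beta}\|x_0\|^2$;*
- *the second has $x_0=0$, $R^\star>0$, and $G_T\ge c\,T^{1-\beta}R^\star$.*

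*(c) If $\kappa=1$, the first stream can be chosen with independent tasks, in a larger finite dimension.*

In the second stream the learner starts at the comparator. All of its additional loss is created by sequential training.

The next result transfers the exponent from population loss to forgetting.

**Proposition 3.2 (Forgetting under Drift).** *For compatible tasks with drift at most $\kappa$,*
$$
\frac{G_T}{2\kappa}-\frac{\log(1+d)}{T}\|x_0\|^2\ \le\ F_T\ \le\ 2\kappa\,G_T+\frac{\log(1+d)}{T}\|x_0\|^2 .
$$

Thus part (a) holds for forgetting on compatible tasks whenever $\log d=T^{o(1)}$, and the first stream of part (b) attains the same exponent.

**Proof sketch.** View the squared error as energy distributed over the eigenvalues of $H=\eta\overline C$. An update acts on it in two ways. Its mean damps the component at eigenvalue $h$ at some rate $ha$, and condition (1) constrains only a weighted average of $(a-1)(\kappa-a)$. Its random part sends some energy into new directions, whose eigenvalues the stream can choose.

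With $s$ tasks remaining, the most harmful eigenvalues have order $1/s$. Energy at much larger eigenvalues decays too soon, and energy at much smaller ones contributes little loss. A drifting stream can move energy through these scales as $s$ decreases.

For the upper bound we use the potential $s^{-\beta}\langle x,v(sH)x\rangle$. Equation (3) makes it nonincreasing in expectation, with $\mu$ acting as a multiplier for (1). When no multiplier works, a separation argument supplies damping rates that sustain the transfer of energy. We realize these rates with orthogonal projections. Appendices A–C contain the proofs.

## 4 Drifting Task Frequencies and the Twofold Law

The streams in Theorem 3.1(b) construct new tasks from the learner's state. We now consider a much weaker change. Fix a task distribution $\Pi$ with population loss $R(w)=\mathbb E_\Pi\ell(w)$, minimizer $w_\star$, and optimum $R^\star_\Pi$. A stream is *$\varepsilon$-close to $\Pi$* if the conditional law of each task has density in $[1-\varepsilon,1+\varepsilon]$ with respect to $\Pi$.

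**Theorem 4.1 (Small Changes in Task Frequencies).** *Let $\eta\in(0,1]$. The constants below depend only on $\varepsilon$ and $\eta$.*

*(a) If $0<\varepsilon\le1/336$, every stream that is $\varepsilon$-close to $\Pi$ satisfies*
$$
\mathbb E R(W_T)\le C\,T^{337\varepsilon}\big(\|x_0\|^2/T+R^\star_\Pi\big).
$$

*(b) Let $0<\varepsilon\le1$ and let $T$ be large. Each of the following holds for some distribution $\Pi$ on tasks of rank at most one, in dimension $O(\log T)$, and some independent stream that is $\varepsilon$-close to $\Pi$:*

- *$R^\star_\Pi=0$, $x_0\ne0$, and $\mathbb ER(W_T)\ge c\,T^{\varepsilon^2/16}\,\|x_0\|^2/T$;*
- *$x_0=0$, $R^\star_\Pi>0$, and $\mathbb ER(W_T)\ge c\,T^{\varepsilon^2/16}R^\star_\Pi$.*

The last distribution satisfies the assumptions of the twofold law. Exact fitting on i.i.d. draws from it therefore has limiting loss $2R^\star_\Pi$. A schedule fixed in advance, changing no frequency by more than a fraction $\varepsilon$, makes the ratio at time $T$ exponential in the dimension. Parts (b) and (a) are proved in Appendices D and E.

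## 5 EWC and the Price of Drift

We next ask how much regularization can improve the exponent. Define
$$
\alpha_0(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}=1-\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
$$

**Theorem 5.1 (The Exponent under EWC).** *For $\kappa\ge1$ and $\eta\in(0,1]$,*
$$
(1-\eta/2)\,\alpha_0(\kappa)\le\alpha(\kappa,\eta)\le\alpha_0(\kappa).
$$
*Moreover,*
$$
\alpha(1,\eta)=\sup\Big\{\beta\in(0,1):\ \sup_{z>0}\ \eta z\int_0^1e^{-2z(1-u)}u^{-\beta}\,du<1\Big\}<1 .
$$

As $\lambda\to\infty$, the exponent tends to $\alpha_0(\kappa)$. For $\kappa>1$, the worst-case price therefore grows at least as $T^{1-\alpha_0-o(1)}R^\star$ at every fixed regularization strength.

Evaluating the last formula gives $\alpha(1,1)\approx0.752$. Dereziński and Dong (2026a) define a *stochastic contraction process* by $x_t=(I-M_t)x_{t-1}$, with independent matrices $0\preceq M_t\preceq I$ of common mean. Proposition B.2 and Theorem 3.1(c) show that $\alpha(1,1)$ is the optimal exponent for that class.

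The metric can also drift. When an EWC penalty matrix is re-estimated during training, a strongly regularized update is, to first order, a gradient step with a changing preconditioner. The same exponent governs this case.

**Theorem 5.2 (Gradient Descent in a Drifting Metric).** *Fix $\kappa>1$. Let $f$ be a convex quadratic with Hessian at most $I$ and a minimizer $w_\star$, and let $\|w_0-w_\star\|\le1$. Consider*
$$
w_t=w_{t-1}-D_t\nabla f(w_{t-1}),\qquad \kappa^{-1}I\preceq D_t\preceq I .
$$
*The supremum of $f(w_T)-f(w_\star)$ over all dimensions and all such $f,w_0,D_1,\dots,D_T$ is $T^{-\alpha_0(\kappa)+o(1)}$.*

Any fixed preconditioner in this range gives $O(\kappa/T)$. Allowing it to vary changes the exponent, for example to $8/9$ when $\kappa=4$. Here $f(w_t)$ is nonincreasing, so the slower rate also applies to the best iterate. The proof is in Appendix D.

## 6 Discussion and Scope

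The upper bound uses little of the update rule. Proposition B.2 allows any adapted matrices $0\preceq M_t\preceq\eta I$ in place of $\eta Q_t$, with the drift condition imposed on their means. It covers general task curvatures, finitely many gradient steps per task, and any fixed quadratic penalty after a change of coordinates. It also covers some nonconvex training. With noiseless i.i.d. data, SGD on a neuron whose activation has slope in $[c,1]$ has this form with $\kappa=c^{-2}$. The lower bounds in Theorems 3.1 and 4.1 concern exact fitting and the isotropic penalty. We do not claim them for the population-curvature penalty of Xu and Ma.

Those two theorems describe the current model at a prescribed time, and the large losses they exhibit cannot persist. Convexity gives
$$
\|x_t\|^2\le\|x_{t-1}\|^2-\eta\|Q_tx_{t-1}\|^2+\eta\,\ell_t(w_\star). \tag{4}
$$
Summing shows that the average $\bar x$ of $x_0,\dots,x_{T-1}$ satisfies $\mathbb E\|\bar x\|_{\overline C}^2\le R^\star+\|x_0\|^2/(\eta T)$. Weight averaging thus restores a bounded price, which no fixed isotropic penalty can do.

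The exponent is exact for the class (1). For the smaller class of Section 4, we have only placed the loss in the exponent between $\varepsilon^2/16$ and $337\varepsilon$. Its exact value remains open, as do the $T^{o(1)}$ factors in Theorems 3.1 and 5.2.

## 7 Related Work

For compatible tasks in random order, Evron et al. (2026) proved a dimension-free rate $T^{-1/4}$, which Attia et al. (2025) improved to $T^{-1/2}$. Dereziński and Dong (2026a,b) reached $T^{-0.751}$ and then $1/T$. Schliserman and Koren (2026) obtain nearly optimal rates for smooth convex losses. Cyclic and greedy orderings have separate analyses (Swartworth et al., 2023; Tsipory et al., 2025). Our treatment of conflicts follows the comparison with joint training proposed by Xu and Ma (2026).

The closest argument is that of Dereziński and Dong (2026a). They use a potential that is a function of the mean update and bound the random part by its operator norm. We adopt both ideas, and for $\kappa=1$ and $\mu\to\infty$, equation (3) is a scaling limit of their recursion. Their lower bound concerns that recursion, whereas ours concerns task streams. The treatment of drift and conflicts is also additional.

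Weights depending on the remaining time appear in Zamani and Glineur (2023) and Attia et al. (2025). Adding a multiple of a sector inequality to a potential is the S-procedure of robust control; see Lessard et al. (2016). Convergence theory for variable metrics commonly assumes summable changes (Combettes and Vũ, 2013), and Theorem 5.2 measures what is lost under boundedness alone. Our multiscale constructions were guided by analogous phenomena for parabolic equations with rough coefficients (Bechtel et al., 2024) and for matching pursuit (Klusowski and Siegel, 2023).

### AI use statement

This paper was produced by an AI system. The decimal value of $\alpha(1,1)$ is a numerical evaluation and is not used in any proof.

## A The Riccati Equation

### A.1 Basic properties

In this subsection we also allow $\eta=0$ when $\kappa>1$. In all cases $0<v_-<v_+$, so $P_\mu(0)>0$. Equation (3) is equivalent to
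$$
v(z)=z\int_0^1u^{-\beta}P_\mu(v(zu))\,du .
$$
The right side is a contraction for $z$ near $0$, and (3) is a regular ODE away from $0$. Hence there is a unique maximal $C^1$ solution, with $v'(0)=P_\mu(0)/(1-\beta)$. On compact intervals, $v$ and $v'$ depend continuously on the coefficients of $P_\mu$.

The solution stays positive, since $v'=P_\mu(0)>0$ at any later zero. It therefore exists globally or tends to $+\infty$.

**Lemma A.1.** *Fix $\mu$, and let $v_1,v_2$ solve (3) with $\beta_1<\beta_2$.*

1. *We have $v_1<v_2$ at every $z>0$ where $v_2$ exists.*
2. *If a solution has $v'(z_0)<0$, then $v\le v(z_0)$ on $[z_0,\infty)$.*
3. *If $v_1$ is nondecreasing, then $v_2$ is unbounded.*

*Proof.* The initial slopes are strictly ordered. At a first contact we would have $(v_2-v_1)'=(\beta_2-\beta_1)v_1/z>0$, which is impossible. This proves part 1.

For part 2, the right side of (3) at the level $v(z_0)$ is negative for all $z\ge z_0$.

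For part 3, suppose $v_2$ is bounded. Then $v_1$ increases to a finite limit, which by (3) is a root of $P_\mu$. If $v_1\le v_-$ throughout, then $v_1'\ge\beta_1v_1/z$ and $v_1$ is unbounded. So the limit is $v_+$, where $P_\mu'>0$. Convexity gives $(v_2-v_1)'\ge P_\mu'(v_1)(v_2-v_1)$. The difference then grows exponentially, a contradiction. ∎

*Proof of Theorem 5.1.* Put
$$
\beta_\mu=1-\frac{v_-}{v_+}=\frac{4\mu\sqrt\kappa}{\eta+\mu(\sqrt\kappa+1)^2}\le\alpha_0(\kappa).
$$
Substitution shows that for $\beta=\beta_\mu$ the solution is $v_+z/(z+\mu/v_+)$, which is increasing and bounded.

For $\beta>\beta_\mu$, the solution is unbounded by Lemma A.1(3), so it never turns downward by Lemma A.1(2). Hence $\alpha\le\alpha_0$.

For $\beta<\beta_\mu$, the solution stays below $v_+$ by Lemma A.1(1), and it turns downward by Lemma A.1(3). Choose $\mu=(2-\eta)/(\sqrt\kappa+1)^2$. Then $v_+=1$ and $\beta_\mu=(1-\eta/2)\alpha_0$, so every smaller $\beta$ is admissible. This argument also applies when $\eta=0$ and $\kappa>1$.

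Now let $\kappa=1$, so that $P_\mu(v)=\eta-2v+(\eta-2v)^2/(4\mu)$. Dropping the last term gives the solution
$$
v_\infty(z)=\eta z\int_0^1e^{-2z(1-u)}u^{-\beta}\,du ,
$$
which tends to $\eta/2$. If it were nondecreasing, it would satisfy $v_\infty'\ge\beta v_\infty/z$ and be unbounded. So it turns downward.

If $\sup v_\infty<1$, continuous dependence shows that $\beta$ is admissible with a large $\mu$. Conversely, $z^{-\beta}e^{2z}(v-v_\infty)$ is nondecreasing and vanishes at $0$, so $v_\infty\le v$. Admissibility and Lemma A.1(2) then give $\sup v_\infty<1$. Finally, $v_\infty(1)\to\infty$ as $\beta\to1$, so $\alpha(1,\eta)<1$. ∎

These bounds also prove the assertion $0<\alpha<1$ in Theorem 3.1.

### A.2 Profiles above the critical exponent

A *profile* is a number $z>0$ together with a continuous function $a:[0,1]\to\mathbb R$. Associate with it
$$
\phi(u)=\exp\Big(-2z\int_u^1a\Big),
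$$
$$
I=z\int_0^1u^{-\beta}(a-1)(\kappa-a)\phi\,du,\qquad J=\eta z\int_0^1u^{-\beta}a\phi\,du-1 .
$$

**Lemma A.2.** *Let $\eta>0$ and $\alpha<\beta<1$. There are profiles $(z_j,a_j)$ and weights $\omega_j>0$, for $1\le j\le k$, with $\sum_j\omega_jJ_j>0$. If $\kappa>1$, they also satisfy $\sum_j\omega_jI_j>0$. If $\kappa=1$, one may take $k=1$ and $a_1\equiv1$.*

*Proof.* Choose $\beta_1\in(\alpha,\beta)$.

Suppose $\kappa=1$. At exponent $\beta_1$ we have $\sup v_\infty\ge1$, and the supremum is attained because the limit is $\eta/2$. At exponent $\beta$ we thus have $v_\infty(z)>1$ for some $z$. The profile $(z,1)$ has $J=v_\infty(z)-1>0$.

Suppose $\kappa>1$, and fix $\mu>0$. The solution for $\beta_1$ either reaches $1$ or is nondecreasing. By Lemma A.1, the solution for $\beta$ has $v(z)>1$ for some $z$. Let $a(u)$ be the maximizer in (2) at $v(zu)$. Equation (3) gives
$$
\frac{d}{du}\big[u^{-\beta}v(zu)\phi(u)\big]=z\,u^{-\beta}\phi(u)\big[\eta a+\mu(a-1)(\kappa-a)\big].
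$$
Integrating yields $\mu I+J=v(z)-1>0$.

Some profile has $I>0$, namely any with $a\equiv\sqrt\kappa$. Some profile also has $J>0$. Indeed, every positive $C^1$ function with $\phi(1)=1$ comes from a profile, and $J=\frac\eta2\int u^{-\beta}\phi'-1$. Take $\phi=1+\psi$ with a large nonnegative bump $\psi$ supported in $(0,1)$. Then $\int u^{-\beta}\phi'=\beta\int u^{-\beta-1}\psi$ is large.

Thus no nonzero linear functional with nonnegative coefficients is nonpositive on all pairs $(I,J)$. By separation in $\mathbb R^2$, the convex cone generated by these pairs meets the open positive quadrant. ∎

## B Upper Bounds on Population Loss and Forgetting

For $H\succ0$, define
$$
\mathsf S(x,m)=\big\langle m-Hx,\ H^{-1}(\kappa Hx-m)\big\rangle .
$$

**Lemma B.1.** *There is a symmetric $A$ with $H\preceq A\preceq\kappa H$ and $Ax=m$ if and only if $\mathsf S(x,m)\ge0$.*

*Proof.* Put $y=H^{1/2}x$ and $u=H^{-1/2}m-\frac{\kappa+1}2y$. Then
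$$
\mathsf S(x,m)=\Big(\frac{\kappa-1}2\Big)^2\|y\|^2-\|u\|^2 .
$$
The allowed matrices are $H^{1/2}(\frac{\kappa+1}2I+B)H^{1/2}$ with $B$ symmetric and $\|B\|\le\frac{\kappa-1}2$. The equation $Ax=m$ becomes $By=u$. The inequality is clearly necessary, and a scaled reflection shows that it is sufficient. ∎

**Proposition B.2.** *Let $x_t=x_{t-1}-M_t(x_{t-1}-r_t)$ be an adapted process with*
$$
0\preceq M_t\preceq\eta I,\qquad H\preceq\mathbb E_{t-1}M_t\preceq\kappa H,\qquad \mathbb E\|r_t\|_{M_t}^2\le\sigma^2 .
$$
*For $0<\beta<\alpha(\kappa,\eta)$,*
$$
\mathbb E\|x_T\|_H^2\le C(\kappa,\eta,\beta)\,\big(T^{-\beta}\|x_0\|^2+T^{1-\beta}\sigma^2\big).
$$

*Proof.* Restrict to the range of $H$. Increasing $\beta$ strengthens the claim, so we may assume that $\beta$ is admissible, with multiplier $\mu$.

*The potential.* For some $\delta>0$, the solution of (3) with $P_\mu+3\delta$ in place of $P_\mu$ still turns downward before reaching $1$. Follow it to its first critical point and keep it constant afterwards. This gives a $C^1$ function $v$ with
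$$
c\min(z,1)\le v(z)\le1,\qquad v'(z)-\frac{\beta v(z)}z\ge P_\mu(v(z))+3\delta,
$$
whose derivative has compact support. Put $V_s=s^{-\beta}v(sH)$.

For an eigenvalue $h$, the derivative of $s^{-\beta}v(sh)$ is at least $h\,g(s)$, where $g(s)=s^{-\beta}(P_\mu(v(sh))+3\delta)$. Since $zv'(z)$ is bounded, $|g'(s)|\le Cs^{-\beta-1}$ uniformly in $h$. There is therefore a constant $s_0$ such that, for $s\ge s_0$,
$$
V_{s+1}-V_s\succeq s^{-\beta}H\big(P_\mu(v(sH))+2\delta I\big). \tag{5}
$$

*One step without conflict.* Condition on the past. Write $x=x_{t-1}$, $M=M_t$, and $m=\mathbb E_{t-1}[M]x$. Since $M^2\preceq\eta M$ and $\mathsf S(x,m)\ge0$,
$$
\mathbb E_{t-1}\|x-Mx\|_{V_s}^2\le\|x\|_{V_s}^2+s^{-\beta}\Big[\big\langle(\eta I-2v(sH))x,m\big\rangle+\mu\,\mathsf S(x,m)\Big].
$$
In an eigenbasis of $H$, write $m_i=h_ia_ix_i$. By (2), coordinate $i$ contributes at most $h_ix_i^2P_\mu(v(sh_i))$ to the bracket. If $x_i=0$, its contribution is $-\mu m_i^2/h_i\le0$, so the same bound holds. With (5), this gives
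$$
\mathbb E_{t-1}\|x-Mx\|_{V_s}^2\le\|x\|_{V_{s+1}}^2-2\delta s^{-\beta}\|x\|_H^2 .
$$

*The conflict term.* Adding $Mr_t$ increases the squared $V_s$-norm by at most
$$
2\big(\|V_sx\|_M+s^{-\beta}\|x\|_M\big)\|r_t\|_M+s^{-\beta}\|r_t\|_M^2 .
$$
Because $V_s$ commutes with $H$, we have $\mathbb E_{t-1}\|V_sx\|_M^2\le\kappa s^{-2\beta}\|x\|_H^2$. By Cauchy–Schwarz and Young's inequality, the conditional mean of the increase is at most
$$
s^{-\beta}\Big(2\delta\|x\|_H^2+(1+2\kappa/\delta)\,\mathbb E_{t-1}\|r_t\|_M^2\Big).
$$
Hence $\mathbb E\|x_t\|_{V_s}^2\le\mathbb E\|x_{t-1}\|_{V_{s+1}}^2+Cs^{-\beta}\sigma^2$. Sum this with $s=s_0+T-t$. Finally, $V_{s_0+T}\preceq T^{-\beta}I$, and $V_{s_0}\succeq cs_0^{-\beta}H$ because $H\preceq I$. ∎

*Proof of Theorem 3.1(a).* Apply Proposition B.2 with $M_t=\eta Q_t$, $H=\eta\overline C$, $r_t=Z_t-w_\star$, and $\sigma^2=\eta R^\star$. Then use $G_T\le2\kappa\,\mathbb E\|x_T\|_{\overline C}^2+2R^\star$. ∎

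*Proof of Proposition 3.2.* For fixed symmetric $B$ and bounded random symmetric $Y$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{B+Y}\le\operatorname{tr}\exp(B+\log\mathbb Ee^Y)$; see Tropp (2011). For a projector, $\log\mathbb E_{t-1}e^{\theta Q_t}\preceq(e^\theta-1)\mathbb E_{t-1}Q_t$. Iterating,
$$
\mathbb E\operatorname{tr}\exp\Big(\theta\sum_{t\le T}Q_t-(e^\theta-1)\sum_{t\le T}\mathbb E_{t-1}Q_t\Big)\le d .
$$
By Jensen's inequality, the positive part of the top eigenvalue of the matrix in the exponent has mean at most $\log(1+d)$. Evaluate its quadratic form at $x_T$, for $\theta=1$ and $\theta=-1$. Inequality (4) gives $\|x_T\|\le\|x_0\|$. The claim follows from (1) and $\mathbb E\|x_T\|_{\overline C}^2\le G_T\le\kappa\,\mathbb E\|x_T\|_{\overline C}^2$. ∎

## C Streams That Attain the Exponent

### C.1 Realizing one step

Every matrix $0\preceq L\preceq\eta I$ is $\eta$ times the mean of a random projector. Take the spectral projector onto eigenvalues above $\eta\theta$, with $\theta$ uniform on $[0,1]$. We call this projector the *rounding* of $L$.

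**Lemma C.1.** *Let $\mathbb R^d=E\oplus B_1\oplus\dots\oplus B_n$ be an orthogonal decomposition with $\dim B_i=K$. Suppose $0\prec H\preceq\frac{\eta}{6\kappa}I$ and $H=h_iI$ on $B_i$, where $h_i\ge2/K$. Let $x,m\in E$ and $\sigma_i\ge0$ satisfy*
$$
m\ne0,\qquad\mathsf S(x,m)\ge0,\qquad\sum_i\sigma_i^2=\eta\langle x,m\rangle-\|m\|^2\ge\|m\|^2 .
$$
*There is a random orthogonal projector $Q$ with $H\preceq\eta\,\mathbb EQ\preceq\kappa H$ such that, always,*
$$
\eta Qx=m+\sum_i\sigma_ie_i\qquad\text{for some unit vectors }e_i\in B_i .
$$

*Proof.* Draw the $e_i$ independently and uniformly from the signed basis vectors of $B_i$. Put $\xi=\sum_i\sigma_ie_i$ and $g=m+\xi$. Then $\|g\|^2=\eta\langle x,m\rangle=\eta\langle x,g\rangle$.

Apply Lemma B.1 on $E$ to obtain $A$, and extend it by zero. The matrix $A_0=A-mm^\top/\langle x,m\rangle$ is positive semidefinite by Cauchy–Schwarz, and it annihilates $x$ and $\xi$. Let $I_i$ be the projector onto $B_i$, and define
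$$
\Gamma=I-\frac{m\xi^\top}{\|\xi\|^2},\qquad L=\Gamma^\top A_0\Gamma+\sum_i\rho_i\,(I_i-e_ie_i^\top).
$$
Since $\Gamma x=x$ and $\Gamma g=\xi$, we have $Lx=Lg=0$. Since $\mathbb E\xi=0$ and $\|\xi\|$ is constant,
$$
\mathbb E\Big[\eta\frac{gg^\top}{\|g\|^2}+L\Big]=A+\sum_i\Big[\frac{\sigma_i^2}{K}\Big(\frac1{\langle x,m\rangle}+\frac{m^\top A_0m}{\|\xi\|^4}\Big)+\rho_i\Big(1-\frac1K\Big)\Big]I_i .
$$
The first term in the square bracket is at most $2/K\le h_i$. We can therefore choose $\rho_i\in[0,2h_i]$ so that the bracket equals $h_i$. The mean then lies between $H$ and $\kappa H$.

As $\|\Gamma\|\le2$, we have $0\preceq L\preceq(4\kappa+2)\|H\|I\preceq\eta I$. Let $Q$ be $gg^\top/\|g\|^2$ plus the rounding of $L$. The two summands have orthogonal ranges, so $Q$ is a projector. It has the required mean, and $\eta Qx=g$. ∎

### C.2 The amplitudes

Fix $\beta\in(\alpha,1)$ and the profiles of Lemma A.2. Time is measured by a countdown $s$ that ends at a large constant $s_0$. For $s_0\le n\le N$ and $1\le j\le k$, put $h_{nj}=z_j/n$ and
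$$
y_{nj}(n)=\sqrt{\omega_jn^{\beta-1}},\qquad y_{nj}(s-1)=\big(1-h_{nj}a_j(s/n)\big)\,y_{nj}(s)\quad(s_0<s\le n).
$$
Taking logarithms gives
$$
y_{nj}(s)^2=(1+o(1))\,\omega_jn^{\beta-1}\phi_j(s/n),
$$
uniformly as $s_0\to\infty$. Hence, for continuous $\psi$ on $[0,1]$,
$$
s^{1-\beta}\sum_{n=s}^Nh_{nj}\,\psi(s/n)\,y_{nj}(s)^2\ \longrightarrow\ \omega_jz_j\int_0^1u^{-\beta}\psi(u)\phi_j(u)\,du
$$
as $s\to\infty$ and $N/s\to\infty$. To see this, view the sum as a Riemann sum in $w=n/s$. Its integrand is $O(w^{\beta-2})$, which is integrable, and $u=1/w$ gives the stated limit.

By Lemma A.2, we can fix $s_0$ and $\Lambda$ so that, whenever $s_0<s\le N/\Lambda$,
$$
\sum_{n\ge s,\,j}h_{nj}(a_j-1)(\kappa-a_j)\,y_{nj}(s)^2\ge0, \tag{6}
$$
$$
\sum_{n\ge s,\,j}\big(\eta h_{nj}a_j-2h_{nj}^2a_j^2\big)\,y_{nj}(s)^2\ge\sum_j\omega_j(s-1)^{\beta-1}. \tag{7}
$$
Here $a_j$ is evaluated at $s/n$. The terms containing $h_{nj}^2$ total $O(s^{\beta-2})$ and do not affect the limit. For $\kappa=1$, the left side of (6) is identically zero.

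### C.3 The streams

Give each pair $(n,j)$ a block of dimension $K$ on which $H=h_{nj}I$. Add a spare block $(n,0)$ with $h_{n0}=1/n$ and $a_0\equiv1$. A large $s_0$ and a suitable $K=O(N)$ ensure the spectral assumptions of Lemma C.1. The dimension is $O(N^2)$.

Set $\overline C=H/\eta$ and $w_\star=0$. Targets are zero unless specified. Task $T+1$ is the rounding of $H$, so $G_T=\eta^{-1}\mathbb E\|x_T\|_H^2$.

*Compatible tasks.* Take $s_1=T+s_0$ and $N=\lceil\Lambda s_1\rceil$. We maintain the following invariant at countdown $s$:

- the state vanishes on blocks with $n<s$;
- it has norm $y_{nj}(s)$ on block $(n,j)$ for $n\ge s$ and $j\ge1$.

Choose $x_0$ to satisfy the invariant at $s_1$, with the spare blocks empty. Then $\|x_0\|^2\le CT^\beta$.

At countdown $s>s_0$, form $m$ by multiplying each component $(n,j)$ of the state $x$ by $h_{nj}a_j(s/n)$. Spare blocks contribute zero to $\mathsf S(x,m)$ and nonnegatively to $\eta\langle x,m\rangle-2\|m\|^2$. By (6) and (7), Lemma C.1 applies with receiving blocks $(s-1,j)$, $0\le j\le k$. Choose $\sigma_j^2=\omega_j(s-1)^{\beta-1}$ for $j\ge1$, and give the remainder to the spare block. The resulting task satisfies (1) and preserves the invariant.

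At the end, block $(s_0,1)$ contributes $z_1\omega_1s_0^{\beta-2}$ to $\|x_T\|_H^2$. Thus $G_T\ge c$, which proves the first claim of Theorem 3.1(b).

*Conflicting tasks.* Take $N=T+s_0-1$ and $s_1=\lfloor N/\Lambda\rfloor$. Start at countdown $N+1$ with $x_0=0$. For $s=N+1,\dots,s_1+1$, use the direct sum of the following tasks.

- On each empty block $(s-1,j)$ with $j\ge1$, draw a uniform basis vector $e$. Use the projector $ee^\top$ or the identity, with probabilities chosen so that $\eta$ times its mean is $h_{s-1,j}I$. Use the target $\eta^{-1}b_{s-1,j}\,e$. The new component is $b_{s-1,j}\,e$.
- On the remaining blocks, apply Lemma C.1 with $m=Hx$ and the single receiving block $(s-1,0)$. If $x=0$, use the rounding of $H$.

At countdown $s_1$, block $(n,j)$ has norm $b_{nj}(1-h_{nj})^{n-s_1}$. Choose $b_{nj}$ so that this equals $y_{nj}(s_1)$. Since $(1-h_{nj})^n\ge e^{-2z_j}$, we have $b_{nj}^2\le CT^{\beta-1}$. Therefore $0<R^\star\le CT^{\beta-1}$.

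The invariant now holds, so we continue with the compatible stream. There are $T$ tasks in total, and again $G_T\ge c$. This completes Theorem 3.1(b).

*Independent tasks when $\kappa=1$.* There is one profile, and $a_1\equiv1$. Give every coordinate an index $n$ and eigenvalue $h_n=z_1/n$. With $s_1,N$ as for compatible tasks, start with one coordinate of value $y_{n1}(s_1)$ for each $n\in[s_1,N]$. For $s=s_1,\dots,s_0+1$ in turn, give each coordinate of index at least $s$ a private block of $K$ new, initially empty coordinates of index $s-1$.

At countdown $s$, apply Lemma C.1 separately to each basis vector $e$ of index $n\ge s$, with $x=e$, $m=h_ne$, and its private block for that step. Use the rounding of $H$ on all other coordinates. The direct sum does not depend on the history, so the tasks can be drawn independently. Each has $\eta\,\mathbb EQ=H$.

The squared norm carried by index $n$ is multiplied by $(1-h_n)^2$, and a fraction $\eta h_n-h_n^2$ of it passes to index $s-1$. By (7) and induction, index $n$ carries at least $y_{n1}(s)^2$ at countdown $s$. The same lower bound follows, proving Theorem 3.1(c). ∎

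## D Fixed Schedules and Drifting Metrics

### D.1 A deterministic trajectory

**Lemma D.1.** *Let $\kappa>1$, $\alpha_0(\kappa)<\beta<1$, and $\tau>0$. For all large $T$ there are a diagonal $H\succ0$ of dimension $O(\log T)$ with $\operatorname{tr}H\le\tau$, and vectors $x_0,\dots,x_T$, such that*
$$
\mathsf S(x_{t-1},x_{t-1}-x_t)\ge0,\qquad\|x_0\|^2\le CT^\beta,\qquad\|x_T\|_H^2\ge c .
$$
*Moreover, $x_0$ is supported on eigenvalues in $[c/T,C/T]$.*

*Proof.* Let $f(u)=(\sqrt\kappa\,u+\beta/2)e^{-\sqrt\kappa\,u}$ and $\Phi=(f'-f)(\kappa f-f')$. The density proportional to $w^{-\beta}e^{-2w}$ has mean $(1-\beta)/2$ and variance $(1-\beta)/4$. Hence the integrals of $f^2$, $f'^2$, and $ff'$ against $u^{-\beta}$ are in the ratio
$$
(2-\beta):\kappa(2-\beta):\sqrt\kappa\,\beta .
$$
It follows that $\int_0^\infty u^{-\beta}\Phi\,du$ is a positive multiple of $(1+\sqrt\kappa)^2\beta-4\sqrt\kappa$, which is positive. Cut $f$ off smoothly so that it is supported in some $[0,z]$ and the integral remains positive.

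Put $s_1=T+s_0$. Let the eigenvalues of $H$ be the numbers $h_i=e^{-\delta i}$ lying in $[1/(\Lambda s_1),\,z/s_0]$. Define
$$
y_i(s)=h_i^{-\beta/2}f(sh_i),\qquad x_t=y(s_1-t).
$$
The difference $y_i(s)-y_i(s-1)$ vanishes unless $(s-1)h_i\le z$. In that range it equals $h_i^{1-\beta/2}(f'(sh_i)+O(1/s))$. Therefore
$$
\delta s^{1-\beta}\,\mathsf S\big(y(s),\,y(s)-y(s-1)\big)=\delta\sum_i(sh_i)^{1-\beta}\Phi(sh_i)+O(1/s).
$$
This is a Riemann sum in $\log u$ for $\int u^{-\beta}\Phi\,du$, omitting only a range within $u<1/\Lambda$. Choose $\delta$ small, $\Lambda$ large, and then $s_0$ large. The expression is then positive for all $s_0<s\le s_1$, and $\operatorname{tr}H\le z/(s_0(1-e^{-\delta}))\le\tau$.

The nonzero coordinates of $y(s_1)$ have $1/(\Lambda s_1)\le h_i\le z/s_1$, which gives both claims about $x_0$. Since $f(0)>0$, some fixed coordinate of $y(s_0)$ is nonzero for all large $T$. ∎

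### D.2 Proof of Theorem 4.1(b)

Set $\kappa=(2+\varepsilon)/(2-\varepsilon)$ and $\beta=1-\varepsilon^2/16$. Then $\beta>\alpha_0(\kappa)$, because
$$
\frac{\sqrt\kappa-1}{\sqrt\kappa+1}>\frac{\kappa-1}{2(\kappa+1)}=\frac\varepsilon4 .
$$
Apply Lemma D.1 with $\tau$ small enough that $\bar H=\frac{1+\kappa}2H$ has trace at most $\eta/2$.

*The distribution.* Let $g$ be standard Gaussian, let $\zeta$ be an independent uniform sign, and put $X=\bar H^{1/2}g$. Consider the rank-one task with loss $(\langle X,w\rangle-\sigma\zeta)^2/\|X\|^2$. Let $\Pi$ give it density $\|X\|^2/\eta$ with respect to the law of $(g,\zeta)$. Put the remaining mass, at least $1/2$, on the task $Q=0$. Then
$$
R(w)=\big(\|w\|_{\bar H}^2+\sigma^2\big)/\eta,\qquad w_\star=0 .
$$

At time $t$, multiply the density by $1+b_t(g,\zeta)$, where $|b_t|\le\varepsilon$, and compensate on the zero task. This stream is $\varepsilon$-close to $\Pi$. The mean $\bar w_t=\mathbb EW_t$ obeys
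$$
\bar w_t=\bar w_{t-1}-\mathbb E_{g,\zeta}\big[(1+b_t)\,X\,(\langle X,\bar w_{t-1}\rangle-\sigma\zeta)\big].
$$

*Following the trajectory.* The formula for $\mathsf S$ in Lemma B.1 shows that $x_{t-1}-x_t=\bar H^{1/2}(y+u)$, where $y=\bar H^{1/2}x_{t-1}$ and $\|u\|\le\frac\varepsilon2\|y\|$. Choose orthonormal $e_1,e_2$ with $y=\|y\|e_1$ and $u=\|y\|(u_1e_1+u_2e_2)$. Set
$$
b_t=u_1+\tfrac\pi2\,u_2\operatorname{sign}\big(\langle g,e_1\rangle\langle g,e_2\rangle\big).
$$
Then $\mathbb E[b_t\,g\langle g,y\rangle]=u$ and $|b_t|\le\frac\varepsilon2\sqrt{1+\pi^2/4}<\varepsilon$.

Starting from mean $x_0$, we obtain $\bar w_t=x_t$ for every $t$. Jensen's inequality gives $\mathbb ER(W_T)\ge R(x_T)\ge c$. Taking $\sigma=0$ proves the first claim.

*Starting at the optimum.* Let $W_0=0$. First run $n\in\{T,T+1\}$ steps with $b=\varepsilon\zeta\operatorname{sign}\langle g,e\rangle$, for a unit vector $e$. The mean becomes
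$$
\varepsilon\sigma\sqrt{2/\pi}\ \bar H^{-1/2}\big(I-(I-\bar H)^n\big)e .
$$
On eigenvalues of order $1/T$, the matrix here is at least $c\sqrt T$. We can thus make the mean equal to $x_0$ with $0<\sigma^2\le C\|x_0\|^2/T\le CT^{\beta-1}$. Following the trajectory then gives $\mathbb ER(W_{n+T})\ge c\,T^{1-\beta}R_\Pi^\star$. Every large horizon has the form $n+T$. ∎

### D.3 Proof of Theorem 5.2

Let $\Sigma$ be the Hessian and put $H=\Sigma/\kappa$. At step $t$, the residual $\Sigma^{1/2}(w_t-w_\star)$ is obtained from its predecessor by applying $I-A_t$, where $A_t=\Sigma^{1/2}D_t\Sigma^{1/2}$. On the range of $\Sigma$, these are exactly the matrices with $H\preceq A_t\preceq\kappa H\preceq I$. The worst initial point gives the value
$$
\frac\kappa2\big\|(I-A_T)\cdots(I-A_1)H^{1/2}\big\|^2=\frac\kappa2\big\|H^{1/2}(I-A_1)\cdots(I-A_T)\big\|^2 .
$$
After reversing the indices, it suffices to study $\|x_T\|_H^2/\|x_0\|^2$ for $x_t=(I-A_t)x_{t-1}$. Lemmas D.1 and B.1 give the lower bound $cT^{-\beta}$ for every $\beta\in(\alpha_0,1)$.

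Let $0<\beta<\alpha_0$. Appendix A.1 shows that $\beta$ is admissible for $\eta=0$. Take $\mu,\delta,v$ as in the proof of Proposition B.2. Suppose $V_s$ has entry $s^{-\beta}\nu$ at eigenvalue $h$, and write $m_i=hax_i$. The contribution of this coordinate to $\|x-m\|_{V_s}^2+\mu s^{-\beta}\mathsf S(x,m)$ is
$$
s^{-\beta}x_i^2\Big(\nu+h\big[-2\nu a+h\nu a^2+\mu(a-1)(\kappa-a)\big]\Big).
$$

For $h\le h_0$, use $\nu=v(sh)$. If $h_0<\mu$ is small enough, the square bracket is at most $P_\mu(\nu)+\delta$ for all real $a$ and all $\nu\in[0,1]$. By (5), the contribution is at most that of $\|x\|_{V_{s+1}}^2$.

For $h>h_0$, use the constant $\nu=\mu(1+\kappa)/2$. Since $h\le1/\kappa$, the square bracket equals $(h\nu-\mu)a^2-\mu\kappa\le-\mu\kappa$. The same conclusion holds once $s\ge s_0$, after enlarging $s_0$.

Coordinates with $x_i=0$ follow by continuity. Thus $\|x_t\|_{V_s}\le\|x_{t-1}\|_{V_{s+1}}$. Telescoping gives $\|x_T\|_H^2\le CT^{-\beta}\|x_0\|^2$. ∎

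## E Stability near an I.I.D. Stream

We prove Theorem 4.1(a). Write $M=\eta Q$, $H=\mathbb E_\Pi M$, and
$$
\mathcal T(U)=\mathbb E_\Pi[(I-M)U(I-M)].
$$

*The i.i.d. estimates.* We use
$$
\sum_{n\ge0}\mathcal T^n(H)\preceq I,\qquad\|\mathcal T^{n-1}(H)\|\le3/n . \tag{8}
$$
The first follows by telescoping $H\preceq I-\mathcal T(I)$. The second is the $1/T$ rate of Dereziński and Dong (2026b). We include a proof of the form needed here.

Run compatible i.i.d. tasks from a unit vector. By (4), $\sum_i\eta\|Q_ix_{i-1}\|^2\le1$. Omitting task $i$ changes $x_n$ by
$$
d_i=(I-M_n)\cdots(I-M_{i+1})M_ix_{i-1},
$$
so $\sum_i\|d_i\|^2\le1$. Also $\sum_id_i=u_n$, where $u_0=0$ and $u_t=(I-M_t)u_{t-1}+M_tx_{t-1}$. Convexity gives $\|u_t\|^2\le\|u_{t-1}\|^2+\eta\|Q_tx_{t-1}\|^2$, so $\|u_n\|\le1$. Therefore
$$
n\,\mathbb E\|x_{n-1}\|_H^2\le n\,\mathbb E\big(\|x_{n-1}\|^2-\|x_n\|^2\big)=\mathbb E\sum_i\big(\|x_n+d_i\|^2-\|x_n\|^2\big)\le3,
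$$
which proves (8).

*The potential.* Put $\gamma=336\varepsilon\le1$ and $\nu_s=6s^{\gamma-1}$. Define
$$
U_1=H,\qquad U_{s+1}=\mathcal T(U_s)+21\varepsilon\nu_sH .
$$
Unroll this recursion and split the sum at $s/2$. The second estimate in (8) bounds the early terms, and the first bounds the late terms:
$$
\|U_s\|\le\frac3s+21\varepsilon\Big(\frac{6\nu_s}\gamma+2\nu_s\Big)\le\nu_s .
$$
Let
$$
\Psi_s(x)=\min_{p+q=x}\Big\{\|p\|_{U_s}^2+\frac{\nu_s}\varepsilon\|q\|^2\Big\}.
$$

*One step.* Split $x_{t-1}=p+q$ optimally for $\Psi_{s+1}$. Put $A=\mathbb E_{t-1}M_t$, $r=Z_t-w_\star$, $\rho^2=\mathbb E_{t-1}\|r\|_{M_t}^2$, and $b=(A-H)p$. Then $x_t=p'+q'$, where
$$
p'=(I-M_t)p+b,\qquad q'=\tilde q-b,\qquad\tilde q=(I-M_t)q+M_tr .
$$
The conditional mean of $p'$ is $(I-H)p$. Its conditional variance in the $U_s$-norm is at most $(1+\varepsilon)\mathbb E_\Pi\|(M-H)p\|_{U_s}^2$. Hence
$$
\mathbb E_{t-1}\|p'\|_{U_s}^2\le\|p\|_{\mathcal T(U_s)}^2+\varepsilon\nu_s\|p\|_H^2 .
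$$

For every $w$ we have $|\langle w,b\rangle|\le\varepsilon\|w\|_H\|p\|_H$. Inequality (4) gives $\mathbb E_{t-1}\|\tilde q\|^2\le\|q\|^2-\frac12\|q\|_H^2+\rho^2$. The triangle inequality gives $\|\mathbb E_{t-1}\tilde q\|_H\le3\|q\|_H+\rho$. Expanding $\|\tilde q-b\|^2$ and applying Young's inequality,
$$
\mathbb E_{t-1}\|q'\|^2\le\|q\|^2+2\rho^2+20\varepsilon^2\|p\|_H^2 .
$$
Together these estimates yield
$$
\mathbb E_{t-1}\Psi_s(x_t)\le\|p\|_{U_{s+1}}^2+\frac{\nu_s}\varepsilon\big(\|q\|^2+2\rho^2\big).
$$

Optimality of the split gives $\nu_{s+1}q=\varepsilon U_{s+1}p$, and therefore $\frac{\nu_{s+1}}\varepsilon\|q\|^2\le\varepsilon\Psi_{s+1}(x_{t-1})$. Since $\nu_s\le(1+1/s)\nu_{s+1}$,
$$
\mathbb E_{t-1}\Psi_s(x_t)\le\Big(1+\frac\varepsilon s\Big)\Psi_{s+1}(x_{t-1})+\frac{2\nu_s}\varepsilon\rho^2 .
$$

*Conclusion.* Iterate with $s=T+1-t$. We have $\mathbb E\rho^2\le2\eta R_\Pi^\star$ and $\prod_{s\le T}(1+\varepsilon/s)\le(eT)^\varepsilon$. At the endpoints, $\Psi_1(x)\ge\frac12\|x\|_H^2$ and $\Psi_{T+1}(x_0)\le\nu_{T+1}\|x_0\|^2$. It follows that
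$$
\mathbb E\|x_T\|_H^2\le C\,T^{\gamma+\varepsilon}\big(\|x_0\|^2/T+R_\Pi^\star\big).
$$
The identity $R(W_T)=R_\Pi^\star+\eta^{-1}\|x_T\|_H^2$ completes the proof. ∎
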